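# Meta Learning Bandits without Task Labels in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast exploration plans for a collection of $M$ bandits are usually meta trained with one labeled simulator per task. Often no such simulator exists: each patient or user has an unobserved type and leaves long before every arm has been tried. A good plan is then needed to obtain labels, and labels are needed to build the plan. We break this circle in polynomial time.

For any unknown prior over $M$ tasks, with no separation, polynomially many unlabeled $H$-round tasks yield a plan whose average reward is at most $O(\sqrt{n\log M/H})$ below that of the Bayes-optimal $n$-round agent. If an agent who knows the collection can classify it in $n$ rounds, then unlabeled tasks of length $\tilde O(n)$ suffice to learn a classifier. In particular, the test regret $\tilde O(\lambda^{-2}C_\lambda)$ known for $\lambda$-separated bandits with classification-coefficient $C_\lambda$ is attainable without labels, and it extends to MDPs. The main tool is a self-correcting algorithm that learns to predict the outcomes of any adaptive plan without estimating the tasks.

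## 1 Introduction

A physician who knows that patients come in a few types need not try every treatment. Some examinations reveal the type, and the type determines the treatment. Mutti et al. (2025) developed this idea into a *classification view* of meta learning bandits. For $M$ tasks that are $\lambda$-separated, they build a plan that classifies the test task and then exploits. Its regret is $\tilde O(\lambda^{-2}C_\lambda)$, where the *classification-coefficient* $C_\lambda$ can be constant even when $M$ and the number of arms $K$ are large.

Their meta training queries a simulator of each type. In the motivating application, however, the types are unknown, and the learner only meets anonymous patients for short visits. Can the plan be learned from such visits alone?

Existing answers are costly. Clustering the visits requires each one to try all the arms (Brunskill & Li, 2013). Kwon et al. (2022) allow any visit length $H$, but they use a planning oracle and a number of tasks exponential in $\min(M,H)$. Their sample bound becomes polynomial under separation when $H=\tilde\Omega(M^2/\lambda^2)$. This can be exponentially longer than classification takes.

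We show that, up to logarithmic factors in the number of rounds, *whatever can be achieved with a known collection can be learned from unlabeled tasks in polynomial time*.

Section 2 describes the setting. Section 3 states the main results: a guarantee against the Bayes-optimal agent with no separation (Theorem 3.1), the recovery of labels (Theorem 3.3), and regret bounds for separated bandits and MDPs (Corollary 3.4). Section 4 gives the algorithms and Section 5 discusses related work. The proofs are in the Appendix.

## 2 Problem setting

Let $\mathbb M=\{\nu_i\}_{i\in[M]}$, with $M\ge2$, be an unknown collection of tasks with an unknown prior $p$. Task $\nu_i$ answers a *test* $k\in[K]$ with an independent *outcome* $o\sim\nu_i(\cdot|k)$ in $[d]$. It pays a known reward $r(k,o)\in[0,1]$.

In each round the agent picks $\xi$ from a known compact convex set $\Xi\subseteq\Delta([K])$. A test is drawn from $\xi$, and the agent sees the test and its outcome. We assume the following throughout.

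**Assumption 1.** One of the following holds.

1. *Free tests.* $\Xi=\Delta([K])$, and the outcome distributions are arbitrary.
2. *Constrained tests.* Linear functions can be maximized over $\Xi$ in polynomial time, and the outcomes are bits with means in $[1/4,3/4]$.

The first case covers bandits with any finite feedback, including contextual bandits with $K$ candidate policies.

The second case allows exponentially many policies. In a contextual bandit with a known context distribution, a test is a context-arm pair. In a *reward-mixing MDP* with known transitions and horizon $h$, a test is a step-state-action triple and $\Xi$ is the set of normalized occupancy measures. A round is then an episode, of which we record one uniformly random step.

**Meta training.** The learner knows $K$, $d$ and the upper bound $M$. It repeatedly draws a fresh task from $p$ and interacts with it for a limited number of rounds. The index of the task is never shown, and the task cannot be revisited. The output is a *plan*, that is, a program that maps the observed history and fresh randomness to the next $\xi$.

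**Test.** The plan is run on a new task $\theta\sim p$. We compare it with agents that know $(\mathbb M,p)$ and have unlimited computation.

Call an $n$-round strategy *admissible* if, against any single bandit, the average distribution of its $n$ tests lies in $\Xi$. Every plan is admissible. In a reward-mixing MDP, any history-dependent policy that plays $m$ episodes and sees all rewards is admissible with $n=mh$.

For a prior $w$, we use two benchmarks, each a supremum over admissible $n$-round strategies:

- $R_n(w)$ is the best expected average reward over the $n$ rounds.
- $V_n(w)$ is the best expected reward of a recommendation $\hat\xi\in\Xi$ made after the $n$ rounds.

Both are convex in $w$.

**Notation.** For $w\in\Delta([M])$, let $\nu_w=\sum_iw_i\nu_i$ be the averaged bandit and $\mu_w(k)$ its mean reward. The information of a test is
$$\mathcal I_w(k)=\sum_iw_i\,\mathrm{KL}\big(\nu_i(\cdot|k)\,\|\,\nu_w(\cdot|k)\big).$$
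Both $\mu_w$ and $\mathcal I_w$ extend linearly to $\xi$. We write $\mathrm{Ent}$ for entropy, $\mathrm{TV}$ for total variation, $D_{\mathsf H}^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$, and $|\cdot|$ for the Euclidean norm. Running times count real arithmetic operations and symmetric eigendecompositions. All the plans we output run in polynomial time.

## 3 Meta learning bandits without labels

The first result needs neither separation nor a lower bound on the prior weights.

**Theorem 3.1.** *Let $H\ge4$ be even. Using unlabeled tasks of at most $H$ rounds, and $\mathrm{poly}(M,K,d,H,\log(1/\delta))$ time and tasks, one can compute each of the following with probability $1-\delta$.*

*(a) For a given $n\le H$, an $H$-round plan whose expected average reward is at least*
$$R_n(p)-25\sqrt{n\log M/H}.$$

*(b) A plan of $H/2$ rounds whose final recommendation has expected reward at least*
$$V_n(p)-25\sqrt{n\log M/H}\qquad\text{for all }n\ge1.$$

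Thus $O(\varepsilon^{-2}n\log M)$ rounds match the Bayes-optimal $n$-round agent up to $\varepsilon$. This length does not depend on $K$ or $d$, and a training task is no longer than $H$. The collection itself need not be identifiable from such short tasks.

### 3.1 Classification from unlabeled tasks

When the tasks can be told apart, we can also recover their labels. Define the *classification time* $n(\mathbb M)$ as the least $n\ge1$ such that
$$\max_{\xi\in\Xi}\mathcal I_w(\xi)\ge\frac{1-\max_iw_i}{n}\qquad\text{for all }w\in\Delta([M]).$$

Let $P_i^\xi$ be the law of the test and outcome when $\xi$ is played in $\nu_i$. The collection is *$\lambda$-separated* if each pair $i\ne j$ has some $\xi\in\Xi$ with $D_{\mathsf H}(P_i^\xi,P_j^\xi)\ge\lambda$. The randomized classification-coefficient of Mutti et al. (2025) is
$$\widetilde C_\lambda=\max_{S\subseteq[M],|S|>1}\ \min_{\rho\in\Delta(\Xi)}\ \max_{i\in S}\ \frac{|S|}{\mathbb E_{\xi\sim\rho}\,\#\{j\in S:D_{\mathsf H}(P_i^\xi,P_j^\xi)\ge\lambda\}}.$$
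It is at most their deterministic coefficient $C_\lambda$.

**Lemma 3.2.** *(a) If an admissible $n$-round strategy names each task correctly with probability at least $2/3$, then $n(\mathbb M)\le1152\,n$.*

*(b) If $\mathbb M$ is $\lambda$-separated, then $n(\mathbb M)\le4\lambda^{-2}\min\{M,\lceil2\widetilde C_\lambda\log M\rceil\}$.*

**Theorem 3.3.** *Suppose the learner is given $n\ge n(\mathbb M)$ and $0<p_{\min}\le\min_ip_i$. There is a length*
$$\ell=O\Big(n\log^2\frac{M}{p_{\min}\delta}\Big)$$
*for which the following holds. Using unlabeled tasks of at most $\ell$ rounds, and $\mathrm{poly}(M,K,d,n,1/p_{\min},1/\delta)$ time and tasks, one can compute a plan of at most $\ell$ rounds that outputs a label. With probability $1-\delta$ over training, there are distinct labels $a(1),\dots,a(M)$ such that, in each task $\nu_i$, the plan outputs $a(i)$ with probability at least $1-\delta$.*

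This gives a simulator for each task: draw fresh tasks until the desired label appears, then play one more round. Methods that need labeled simulators, such as the decision tree construction of Mutti et al. (2025), can therefore be run on unlabeled tasks.

The same argument applies to MDPs, an extension that those authors left open. Let the tasks be tabular MDPs with horizon $h$, finitely many reward values and returns in $[0,1]$. Their transitions may differ. Let the tests be $K$ given Markov policies, called *options*, and define $\lambda$ and $\widetilde C_\lambda$ from the laws of whole trajectories. Here $d$ counts the tuples (step, state, action, reward, next state).

**Corollary 3.4.** *Let $\mathbb M$ be $\lambda$-separated, with $\lambda$, $p_{\min}$ and an upper bound on $\widetilde C_\lambda$ known. Polynomial-time meta training on unlabeled tasks of length*
$$\ell=O\Big(\frac{\min\{M,\widetilde C_\lambda\log M\}}{\lambda^2}\log^2\frac{MKdH}{p_{\min}}\Big)$$
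*gives a plan whose expected regret over $H$ rounds is $O(\ell)$ in every task. For MDPs with options, the same holds with $h\ell$ episodes in place of $\ell$, against the best of all policies in the test MDP.*

The expectation includes the randomness of training.

## 4 A tractable algorithm

Our plans are greedy for reward plus information. To compute these scores we learn a predictor of future outcomes, which is possible even when the tasks cannot be identified.

### 4.1 Learning to predict

A *segment* on an interval of rounds $J=[a,b]$ is a sequence $x=(k_t,o_t)_{t\in J}$. Write $x_{J'}$ for its restriction to $J'$, and $x^-$ for $x_{[a,b-1]}$. A *rule* and a *predictor* are products of conditional probabilities of the forms
$$\sigma(x)=\prod_t\sigma(k_t|x_{<t}),\qquad q(x)=\prod_tq(o_t|x_{<t},k_t).$$
Their product $\sigma q$ is a distribution over segments. Put
$$L_i(x)=\prod_t\nu_i(o_t|k_t),\qquad \bar L=\sum_ip_iL_i.$$
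A plan $\pi$ is a rule, and its transcript has law $\pi\bar L$.

**Theorem 4.1.** *Let $\pi$ be any plan with an even number $T$ of rounds, and let $\varepsilon\in(0,1)$. Algorithm 1 uses unlabeled tasks of at most $T$ rounds. It takes $\mathrm{poly}(M,K,d,T,1/\varepsilon,\log(1/\delta))$ time, tasks and calls to $\pi$. With probability $1-\delta$, it outputs a predictor $\hat q$ with*
$$\mathrm{TV}(\pi\hat q,\pi\bar L)\le\varepsilon.$$
*The conditional probabilities of $\hat q$ can be evaluated in polynomial time without calling $\pi$.*

For each short interval $J$, we learn $M$ functions $v_J$ whose span nearly contains the likelihoods $L_i$. Multiplying the functions of adjacent intervals and compressing back to dimension $M$ extends this to longer intervals. Each compression amplifies the error by a polynomial factor, so a direct recursion would need superpolynomial accuracy.

We avoid this by cancelling the error to first order. Fix a task, let $L_J=L_i(x_J)$, and let $\tilde L_J=L_J-e_J$ be any approximation with $\tilde L_\emptyset=1$. Then
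$$
\begin{aligned}
&\sum_{t=a}^b\tilde L_{[a,t)}\,L_{\{t\}}\,\tilde L_{(t,b]}-\sum_{t=a+1}^b\tilde L_{[a,t)}\,\tilde L_{[t,b]}\\
&\qquad=L_{[a,b]}+\sum_{t=a}^be_{[a,t)}\,L_{\{t\}}\,e_{(t,b]}-\sum_{t=a+1}^be_{[a,t)}\,e_{[t,b]}.
\end{aligned}\tag{1}
$$
To check this, expand the left side. The terms $e_{[a,t)}L_{[t,b]}$ cancel between the two sums. So do the terms $L_{[a,t]}e_{(t,b]}$, after shifting $t$ by one.

Adaptivity creates a second difficulty. Later tests depend on earlier outcomes, so two errors that are small on average could be large together. We therefore control the errors under *all* rules, on an explicit *trusted set* $G_J$ of segments. The plan $\pi$ only determines which segments must be trusted.

The data for $J=[a,b]$ are collected with
$$\sigma_J(x)=\sum_y\pi(y)\bar L(y)\,\pi(x|y),$$
where $y$ ranges over segments on $[1,a-1]$. To run $\sigma_J$, we first obtain $y$ from an auxiliary task. We then continue $\pi$ from $y$, either on a different task or against a simulated predictor.

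Call $J$ *short* if it has at most $T/2$ rounds, and *long* otherwise. Set
$$\delta_1=\frac{\varepsilon^2}{16MdT^4},\qquad D=2TM^2Kd,\qquad B=\frac{200D^2}{\delta_1}.$$

**Algorithm 1 (Predict).** Set $v_\emptyset=\hat q_\emptyset=1$, and trust the empty segment. Process the intervals $J=[a,b]\subseteq[T]$ by increasing length, using fresh samples each time.

1. *Reference.* Let $q_J(x)=\hat q_{[a,b-1]}(x^-)/d$.
2. *Dictionary.* If $J$ is short, let $u_J(x)$ concatenate the vectors
$$v_{[a,t)}\otimes\mathbf e_{(k_t,o_t)}\otimes v_{(t,b]}\quad(a\le t\le b),\qquad v_{[a,t)}\otimes v_{[t,b]}\quad(a<t\le b).$$
Here $\mathbf e_{(k,o)}$ is a basis vector of $\mathbb R^{Kd}$, and each $v$ is evaluated on its part of $x$. If $J$ is long, split it into two short intervals $J',J''$ and let $u_J=v_{J'}\otimes v_{J''}$. Pad $u_J$ with zeros to dimension $D$.
3. *Trim.* Let $G^0$ contain the $x$ whose proper subsegments are all trusted and which satisfy $q_J(x)>0$ and $|u_J(x)|\le B^3q_J(x)$. Apply Lemma A.2 to $\psi=u_J/q_J$ under the law $\sigma_Jq_J$, obtaining $G_J$ and $\hat\Gamma$. Let $\phi=\hat\Gamma^{-1/2}\psi$ on $G_J$ and $\phi=0$ elsewhere.
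4. *Average.* Estimate $\mathbb E_{\sigma_J\bar L}[\phi]$ by $\hat m$ to accuracy $B^{-5}$, and let $f_J=q_J\langle\phi,\hat m\rangle$. Extend $\hat q_{[a,b-1]}$ to $\hat q_J$ by giving the last outcome $o$ probability proportional to $f_J(x^-,k_b,o)_+$. If all these values vanish, use the uniform law.
5. *Compress, if $J$ is short.* Run $\sigma_J$ twice on the same task, with independent auxiliary prefixes, to get $x,x'$. From such pairs, form a symmetric estimate of $\mathbb E[\phi(x)\phi(x')^\top]$ with operator-norm error at most $B^{-23}$. Let $U$ hold its top $M$ orthonormal eigenvectors, and set $v_J=q_JU^\top\phi$.

Output $\hat q=\hat q_{[1,T]}$.

### 4.2 From predictions to a plan

The information $\mathcal I_w(k)$ refers to the hidden task, so we replace it with a function of observable outcomes. Let $P$ be the law, given the history, of the outcomes $o_1,o_2,\dots$ of repeating test $k$. For a lookahead $N\ge2$, define
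$$\Phi(P)=\begin{cases}\mathrm{Ent}(o_1)-\frac1N\mathrm{Ent}(o_1,\dots,o_N)&\text{for free tests,}\\[2pt]2\,\mathrm{Cov}(o_1,o_2)&\text{for constrained tests.}\end{cases}$$

**Algorithm 2 (Plan).** The inputs are $T$, $N$ and a reward weight $\beta\in[0,1]$. Let $\xi^k$ maximize $\xi(k)$ over $\Xi$. Start from the empty plan, and repeat for $t=0,\dots,T-1$:

1. For each $k$, apply Algorithm 1 to the current plan followed by $\xi^k$ for $N$ rounds (two rounds for constrained tests). Pad to even length if necessary.
2. Define round $t+1$ as follows. Given the history, use these predictors to estimate the score $\beta\,\mathbb E_P[r(k,o_1)]+\Phi(P)$ of each test. Play a $\xi\in\Xi$ with the largest estimated mean score.

**Lemma 4.2.** *Let $\alpha\in(0,1)$. Algorithm 2 can be run in time $\mathrm{poly}(M,K,d,T,N,1/\alpha,\log(1/\delta))$, on tasks of at most $2\lceil(T+N)/2\rceil$ rounds, so that the following holds with probability $1-\delta$. Let $w_t$ be the true posterior after $t$ rounds of the plan, let $\xi_t$ be its next choice, and put $\mathcal E_t=\mathbb E\,\mathrm{Ent}(w_t)$. For all $t<T$,*
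$$\beta\,\mathbb E\mu_{w_t}(\xi_t)+\mathcal E_t-\mathcal E_{t+1}\ \ge\ \mathbb E\max_{\xi\in\Xi}\Big[\beta\mu_{w_t}(\xi)+\tfrac13\mathcal I_{w_t}(\xi)\Big]-\frac{\mathcal E_t}{N}-\alpha.\tag{2}$$
*The plan can also recommend $\hat\xi$ with $\mathbb E\mu_{w_T}(\hat\xi)\ge\mathbb E\max_\xi\mu_{w_T}(\xi)-\alpha$.*

## 5 Related work

**Latent bandits and MDPs.** The closest works are Mutti et al. (2025), who assume labeled simulators, and Kwon et al. (2022), whose training protocol we use. The latter compete with the Bayes-optimal agent at the same horizon. Theorem 3.1 gives up a factor in the horizon in exchange for polynomial time and samples.

Kwon et al. (2023) learn reward-mixing MDPs from single episodes, at a cost exponential in $M$. Chen et al. (2024) find the horizon threshold for sample-efficient learning of latent MDPs that are separated at every state-action pair. Their learner is optimistic maximum likelihood and has no polynomial-time guarantee. In Corollary 3.4, each pair of tasks needs only one separating option, unknown to the learner.

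**Greedy exploration.** For known models, greedy identification has logarithmic overhead in several settings (Dasgupta, 2004; Price & Zhou, 2023; see also Gan et al., 2021). Charging exploration to an entropy budget follows Russo & Van Roy (2018). The additive information bonus appears in Hao & Lattimore (2022), and comparison with a reference model in Foster et al. (2021). Cai et al. (2024) explore using an autoregressive predictor, with regret controlled by its prediction loss. Our contribution is to learn the required predictors in polynomial time.

**Mixture learning.** Estimating the span of the components from two views is standard (Rabani et al., 2014; Kwon et al., 2022). Repeated compression of tensor products is due to Liu & Li (2022) and was generalized by Diakonikolas & Kane (2024). See also Tuan & Hiep (2026) on Gaussian location mixtures. These mixture algorithms treat passively collected data.

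Identity (1) is modeled on the tangent-space projection for tensor trains (Lubich et al., 2015). The trimming step follows Blum et al. (1998) and Dunagan & Vempala (2004).

## 6 Conclusion

The classification view does not need labeled simulators. Short unlabeled tasks and polynomial computation suffice, at a logarithmic cost in rounds, and a guarantee of the same kind holds without separation.

Some limits remain. The degree of the polynomial is too large for practice. We have not shown that the logarithmic factors are necessary. Exploration policies are learned from scratch for reward-mixing MDPs, but when the transitions depend on the task, we choose them from a supplied list of options. Removing that list is open.

## References

Blum, A., Frieze, A., Kannan, R., and Vempala, S. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*, 1998.

Brunskill, E. and Li, L. Sample complexity of multi-task reinforcement learning. *UAI*, 2013.

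Cai, T., Namkoong, H., Russo, D., and Zhang, K. Active exploration via autoregressive generation of missing data. Preprint, 2024.

Chen, F., Daskalakis, C., Golowich, N., and Rakhlin, A. Near-optimal learning and planning in separated latent MDPs. arXiv:2406.07920, 2024.

Dann, C. and Brunskill, E. Sample complexity of episodic fixed-horizon reinforcement learning. *NeurIPS*, 2015.

Dasgupta, S. Analysis of a greedy active learning strategy. *NeurIPS*, 2004.

Daskalakis, C. and Pan, Q. Square Hellinger subadditivity for Bayesian networks and its applications to identity testing. *COLT*, 2017.

Diakonikolas, I. and Kane, D. Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669, 2024.

Dunagan, J. and Vempala, S. Optimal outlier removal in high-dimensional spaces. *JCSS*, 2004.

Foster, D., Kakade, S., Qian, J., and Rakhlin, A. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

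Gan, K., Jia, S., and Li, A. Greedy approximation algorithms for active sequential hypothesis testing. *NeurIPS*, 2021.

Hao, B. and Lattimore, T. Regret bounds for information-directed reinforcement learning. *NeurIPS*, 2022.

Jayram, T. S. Hellinger strikes back: A note on the multi-party information complexity of AND. *RANDOM*, 2009.

Kwon, J., Efroni, Y., Caramanis, C., and Mannor, S. Tractable optimality in episodic latent MABs. arXiv:2210.03528, 2022.

Kwon, J., Efroni, Y., Caramanis, C., and Mannor, S. Reward-mixing MDPs with a few latent contexts are learnable. *ICML*, 2023.

Liu, A. and Li, J. Clustering mixtures with almost optimal separation in polynomial time. *STOC*, 2022.

Lubich, C., Oseledets, I., and Vandereycken, B. Time integration of tensor trains. *SIAM J. Numer. Anal.*, 2015.

Mutti, M., Kwon, J., Mannor, S., and Tamar, A. A classification view on meta learning bandits. arXiv:2504.04505, 2025.

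Price, E. and Zhou, Y. A competitive algorithm for agnostic active learning. *NeurIPS*, 2023.

Rabani, Y., Schulman, L., and Swamy, C. Learning mixtures of arbitrary distributions over large discrete domains. *ITCS*, 2014.

Russo, D. and Van Roy, B. Learning to optimize via information-directed sampling. *Operations Research*, 2018.

Tuan, D. N. and Hiep, D. Q. Optimal recovery from moments and polynomial-time density estimation for Gaussian location mixtures. arXiv:2611.36890, 2026.

## A Auxiliary Lemmas

The first lemma is a form of Hellinger subadditivity (Jayram, 2009; Foster et al., 2021). We include a proof.

**Lemma A.1.** *Fix $w$ and an admissible $n$-round strategy. Let $P_i$ and $P_w$ be the laws of its random seed and transcript in $\nu_i$ and in the single bandit $\nu_w$. Let $\xi\in\Xi$ be the average distribution of its tests under $P_w$. Then*
$$\sum_iw_i\,\mathrm{TV}(P_i,P_w)^2\le32\,n\,\mathcal I_w(\xi).$$

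*Proof.* Fix $i$ and take expectations under $P_w$. Define
$$z_t=\sqrt{\frac{\nu_i(o_t|k_t)}{\nu_w(o_t|k_t)}},\qquad \Delta_t=\tfrac12D_{\mathsf H}^2\big(\nu_i(\cdot|k_t),\nu_w(\cdot|k_t)\big),\qquad A_i=\mathbb E\sum_t\Delta_t.$$
Given the past and $k_t$, we have $\mathbb Ez_t=1-\Delta_t$ and $\mathbb E(z_t-1)^2\le2\Delta_t$. Hence the probability that some $z_t<1/2$ is at most $8A_i$.

Otherwise, $\log z\ge(z-1)-(z-1)^2$ applies to every $z_t$, and
$$1-\prod_tz_t\le-\sum_t\log z_t\le\Big|\sum_t(z_t-1+\Delta_t)\Big|+\sum_t\Delta_t+\sum_t(z_t-1)^2.$$
The sum inside the absolute value is a martingale with second moment at most $2A_i$. Therefore
$$\mathrm{TV}(P_i,P_w)=\mathbb E\Big(1-\prod_tz_t^2\Big)_+\le2\,\mathbb E\Big(1-\prod_tz_t\Big)_+\le2\sqrt{2A_i}+22A_i.$$
Since $\mathrm{TV}\le1$, it is at most $(2\sqrt2+\sqrt{22})\sqrt{A_i}\le8\sqrt{A_i}$. Finally, $D_{\mathsf H}^2\le\mathrm{KL}$ gives $\sum_iw_iA_i\le n\mathcal I_w(\xi)/2$. ∎

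**Lemma A.2 (Outlier removal).** *Let $B\ge2$, let $Q$ be a distribution, and let $\psi:G^0\to\mathbb R^D$ satisfy $|\psi|\le B^3$. Put $\kappa=B^{-22}$ and $\Gamma(G)=\mathbb E_Q[\psi\psi^\top1_G]+\kappa I$. With $\mathrm{poly}(B,D,\log(1/\delta))$ samples and time, one finds with probability $1-\delta$ a set $G\subseteq G^0$ and a symmetric matrix $\hat\Gamma$ such that*
$$\|\hat\Gamma-\Gamma(G)\|_{\rm op}\le\kappa/10,\qquad\psi^\top\hat\Gamma^{-1}\psi\le B^2\text{ on }G,\qquad Q(G^0\setminus G)\le150D^2/B.$$
*The set $G$ is cut out of $G^0$ by polynomially many quadratic inequalities in $\psi$.*

*Proof.* Given $G^j$, estimate $\Gamma_j=\Gamma(G^j)$ within $\kappa/10$ by an empirical average $\hat\Gamma_j$. Then $0.9\Gamma_j\preceq\hat\Gamma_j\preceq1.1\Gamma_j$. Let
$$G^{j+1}=G^j\cap\{\psi^\top\hat\Gamma_j^{-1}\psi\le B^2/4\}.$$
Stop when $\hat\Gamma_{j+1}\succeq\hat\Gamma_j/4$, and output $G^{j+1}$ and $\hat\Gamma_{j+1}$. The first two claims follow.

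By Markov's inequality, each step removes mass at most $4B^{-2}\operatorname{tr}(\hat\Gamma_j^{-1}\Gamma_j)\le5D/B^2$.

If the procedure does not stop, some vector $y$ has $y^\top\Gamma_{j+1}y<\frac12y^\top\Gamma_jy$. Since $\Gamma_{j+1}\preceq\Gamma_j$, the determinant at least halves. It always lies between $\kappa^D$ and $(B^6+\kappa)^D$. So there are at most $1+D\log_2(1+B^{28})\le30DB$ steps, which gives the third claim. Hoeffding's inequality and a union bound over these steps give the sample bound. ∎

## B Proofs

### B.1 Proofs of Section 3

#### B.1.1 Proof of Theorem 3.1

Apply Lemma 4.2 with $T=N=H/2$ and $\alpha=1/H$. The training tasks have at most $H$ rounds. Sum (2) over $t$, using $0\le\mathcal E_t\le\log M$ and $T\alpha\le\log M$:
$$\beta\sum_{t<T}\mathbb E\mu_{w_t}(\xi_t)+3\log M\ge\sum_{t<T}\mathbb E\max_\xi\Big[\beta\mu_{w_t}(\xi)+\tfrac13\mathcal I_{w_t}(\xi)\Big].\tag{3}$$

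*(a)* Fix $w$ and an admissible strategy, and let $\xi$ be as in Lemma A.1. Against $\nu_w$, the strategy has expected average reward $\mu_w(\xi)$. Under the prior $w$, its expected average reward is therefore at most $\mu_w(\xi)+\sqrt{32n\mathcal I_w(\xi)}$.

For every $s\ge0$ we have $s/3-\beta\sqrt{32ns}\ge-24n\beta^2$. It follows that
$$\max_\xi\Big[\beta\mu_w(\xi)+\tfrac13\mathcal I_w(\xi)\Big]\ge\beta R_n(w)-24n\beta^2.$$
The posterior is a martingale and $R_n$ is convex, so $\mathbb ER_n(w_t)\ge R_n(p)$. By (3), the expected average reward over $T$ rounds is at least
$$R_n(p)-24n\beta-\frac{3\log M}{\beta T}.$$

Take $\beta=\sqrt{\log M/(8nT)}$. If this exceeds $1$, the claim is trivial. Otherwise the loss is $24\sqrt{n\log M/H}$. Running the plan twice, with a restart in between, gives the same average over $H$ rounds.

*(b)* Take $\beta=0$. By (3), some $t<T$ satisfies $\mathbb E\max_\xi\mathcal I_{w_t}(\xi)\le18\log M/H$.

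A recommendation computed against $\nu_w$ is independent of the task. So Lemma A.1 gives
$$V_n(w)\le\max_\xi\mu_w(\xi)+\sqrt{32n\max_\xi\mathcal I_w(\xi)}.$$
By convexity of $V_n$ and of $w\mapsto\max_\xi\mu_w(\xi)$, and by Jensen's inequality for the square root,
$$V_n(p)\le\mathbb EV_n(w_t)\le\mathbb E\max_\xi\mu_{w_T}(\xi)+24\sqrt{n\log M/H}.$$
The recommendation of Lemma 4.2 loses a further $1/H\le\sqrt{n\log M/H}$. ∎

#### B.1.2 Proof of Lemma 3.2

*(a)* The laws $P_i$ are pairwise at least $1/3$ apart in total variation. So all but at most one are at least $1/6$ from $P_w$. Lemma A.1 gives $(1-\max_iw_i)/36\le32n\mathcal I_w(\xi)$.

*(b)* Fix $w$ and a set $S$ with $|S|>1$. Averaging the definition of $\widetilde C_\lambda$ over $i\in S$ shows that some $\xi$ separates at least $|S|^2/\widetilde C_\lambda$ ordered pairs of $S$ by $\lambda$. Let
$$F=\Big\{i\in S:D_{\mathsf H}\Big(P_i^\xi,\sum_jw_jP_j^\xi\Big)\ge\lambda/2\Big\}.$$
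Every separated pair meets $F$, so $|F|\ge|S|/(2\widetilde C_\lambda)$. Moreover, $\mathcal I_w(\xi)\ge\frac{\lambda^2}4\sum_{i\in F}w_i$.

Start from $S=[M]$ and repeatedly remove $F$. After at most $\min\{M,\lceil2\widetilde C_\lambda\log M\rceil\}$ steps, at most one task remains. The information values of the chosen $\xi$ then sum to at least $\frac{\lambda^2}4(1-\max_iw_i)$, and the largest of them gives the claim. ∎

#### B.1.3 Proof of Theorem 3.3

Set
$$m=\Big\lceil\frac{\log(3M/\delta)}{p_{\min}}\Big\rceil,\qquad\delta_0=\frac{\delta^2p_{\min}^2}{420m},\qquad\Lambda=\log\frac{eM}{\delta_0}.$$
Run the two learning procedures below with total failure probability $\delta/3$.

**The posterior concentrates.** Apply Lemma 4.2 with
$$\beta=0,\qquad T=\lceil6n\Lambda^2\rceil,\qquad N=\lceil12n\Lambda\rceil,\qquad\alpha=\frac{\delta_0}{12n\Lambda}.$$
Let $\mathrm{err}_t=\mathbb E[1-\max_iw_t(i)]$. This sequence is nonincreasing, and $\mathrm{err}_t\le\mathcal E_t$.

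Suppose $\mathrm{err}_T>\delta_0$. For all $t\le T$, Fano's inequality gives
$$\mathcal E_t\le\mathrm{err}_t\log(eM/\mathrm{err}_t)\le\Lambda\,\mathrm{err}_t.$$
By (2) and the definition of $n(\mathbb M)$,
$$\mathcal E_t-\mathcal E_{t+1}\ge\frac{\mathrm{err}_t}{3n}-\frac{\mathcal E_t}N-\alpha\ge\frac{\mathcal E_t}{6n\Lambda}.$$
Hence $\mathcal E_T\le e^{-\Lambda}\log M<\delta_0$, a contradiction. So $\mathrm{err}_T\le\delta_0$.

**Comparing two transcripts.** Apply Theorem 4.1, with accuracy $\delta_0$, to this plan run twice in succession. For two $T$-round transcripts, let $yy'$ denote their concatenation. Declare that $y$ and $y'$ *match* if
$$\hat q(yy')\ge\tfrac12\hat q(y)\hat q(y'),$$
where both factors on the right use the first $T$ rounds of $\hat q$.

Let $y,y'$ come from independent tasks $\theta,\theta'\sim p$, and let $w,w'$ be their posteriors. Then
$$\varrho:=\frac{\bar L(yy')}{\bar L(y)\bar L(y')}=\sum_i\frac{w_iw_i'}{p_i}.$$
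We have $\mathbb E[1-w_\theta]=\mathbb E[1-\sum_iw_i^2]\le2\delta_0$. So both $w_\theta$ and $w'_{\theta'}$ are at least $1-p_{\min}/20$, except with probability $80\delta_0/p_{\min}$. On this event, $\varrho\ge0.9$ if $\theta=\theta'$, and $\varrho\le0.1$ otherwise.

By the accuracy of $\hat q$, each of the three quantities
$$\Big|\frac{\hat q(yy')}{\bar L(y)\bar L(y')}-\varrho\Big|,\qquad\Big|\frac{\hat q(y)}{\bar L(y)}-1\Big|,\qquad\Big|\frac{\hat q(y')}{\bar L(y')}-1\Big|$$
has expectation at most $2\delta_0$. All three are at most $0.1$, except with probability $60\delta_0$.

Since $0.8>1.1^2/2$ and $0.2<0.9^2/2$, the transcripts then match exactly when $\theta=\theta'$. The comparison therefore errs with probability at most $140\delta_0/p_{\min}$.

**Labels.** Store the transcripts of $m$ fresh tasks. Label a new transcript with the index of the first stored transcript that it matches, or with $1$ if there is none.

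With probability $1-\delta/3$, every task occurs among the stored ones. Let $a(i)$ be the first occurrence of task $i$. The label is $a(\theta)$ whenever all $m$ comparisons are correct.

By Markov's inequality, with probability $1-\delta/3$ over the stored tasks and transcripts, the probability that some comparison fails is at most $420m\delta_0/(p_{\min}\delta)=\delta p_{\min}$. Conditionally on $\theta=i$, it is at most $\delta$. All the tasks used have $O(n\Lambda^2)$ rounds. ∎

#### B.1.4 Proof of Corollary 3.4

In a single task, a $1/H$-optimal policy can be found with probability $1-1/H$ in polynomial time, from $N_{\rm sim}=\mathrm{poly}(K,d,H)$ rounds. For bandits, play each $\xi^k$ repeatedly and optimize the empirical means. For tabular MDPs, see Dann & Brunskill (2015).

Apply Lemma 3.2(b) and Theorem 3.3 with $\delta=p_{\min}/(3N_{\rm sim}H)$. Run the single-task learner once for each of the $m$ labels. Serve each of its rounds by drawing tasks until one receives that label, giving up after $\lceil2p_{\min}^{-1}\log(1/\delta)\rceil$ draws.

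For the label $a(i)$, a round is abandoned or served by a wrong task with probability at most $\delta+2\delta/p_{\min}$. Hence the policy learned for $a(i)$ is $1/H$-optimal in $\nu_i$, except with probability $O(1/H)$. At test time, compute the label and then play its policy. The expected regret is at most the length of the labeling plan plus $O(1)$.

For MDPs, take as the outcome of an option the tuple $(t,s_t,a_t,r_t,s_{t+1})$ at a uniformly random step $t$. Daskalakis & Pan (2017, Theorem 2.1) prove the following. If $P$ and $Q$ both factor into conditionals of blocks $X_t$ given the same sets $Y_t$ of earlier variables, then
$$D_{\mathsf H}^2(P,Q)\le\sum_tD_{\mathsf H}^2(P_{X_t,Y_t},Q_{X_t,Y_t}).$$

Apply this with $X_t=(a_t,r_t,s_{t+1})$ and $Y_t=s_t$, including $s_1$ in the first block. Trajectory laws at distance at least $\lambda$ give outcome laws at distance at least $\lambda/\sqrt h$. The bound of Lemma 3.2(b) thus grows by a factor $h$, and the rest of the argument is unchanged. ∎

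### B.2 Proofs of Section 4

#### B.2.1 Proof of Theorem 4.1

**Cost.** Every estimate in Algorithm 1 averages independent variables bounded by $B^6$ and requires accuracy $1/\mathrm{poly}(B)$. With polynomially many samples, all estimates succeed with probability $1-\delta$. We condition on this event. Step 5 is used only on short intervals, so no task lasts more than $T$ rounds.

To evaluate the functions at $x$, it suffices to evaluate them on the subsegments of $x$ with their last outcome replaced by each element of $[d]$. This family has at most $T^2d$ members and is closed under the recursion. Dynamic programming over it takes polynomial time and uses only the stored vectors and matrices.

**A norm.** For a function $g$ of segments on an interval, let
$$\|g\|=\max_\sigma\sum_x\sigma(x)|g(x)|,$$
where the maximum is over all rules. We use three facts.

- Every predictor has norm $1$.
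- Since $\sigma_J$ is a mixture of rules, $\sum_x\sigma_J(x)|g(x)|\le\|g\|$.
- If $g,g'$ are defined on adjacent intervals, then $\|gg'\|\le\|g\|\|g'\|$. Indeed, a rule conditioned on the first interval is a rule on the second.

**The induction.** Call task $i$ *heavy* if $p_i\ge B^{-7}$. We prove the following by induction on the length of $J$.

- **(I1)** If $J$ is short, then $|v_J|\le Bq_J$. Moreover, each heavy $i$ has a vector $c_{i,J}$ with $|c_{i,J}|\le B$ and $\|L_i1_{G_J}-\langle c_{i,J},v_J\rangle\|\le B^{-6}$.
- **(I2)** $\|\bar L1_{G_J}-f_J\|\le B^{-3}$.

Fix $J$, and write $G=G_J$, $q=q_J$ and $u=u_J$.

*Step 1: the dictionary nearly contains each heavy likelihood.* All proper subsegments of a segment in $G$ are trusted. For short $J$, apply (1) on $G$ with $\tilde L_{J'}=\langle c_{i,J'},v_{J'}\rangle$. Its left side equals $\langle z_i,u\rangle$ for a vector $z_i$ with $|z_i|\le2TB^2\sqrt K\le B^3$.

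On $G$, each error $e_{J'}$ agrees with a function of norm at most $B^{-6}$. Submultiplicativity gives
$$\|(L_i-\langle z_i,u\rangle)1_G\|\le2TB^{-12}.$$
For long $J$, take $z_i=c_{i,J'}\otimes c_{i,J''}$. The same norm is then at most $3B^{-6}$.

*Step 2: a bounded operator reproduces the dictionary.* Lemma A.2 gives $|\phi|\le B$. Define
$$\mathcal Kg=q\,\Big\langle\phi,\ \sum_{x}\sigma_J(x)\phi(x)g(x)\Big\rangle.$$
Then $\|\mathcal Kg\|\le B^2\|g1_G\|$.

For $g=\langle z_i,u\rangle1_G$, we have $g=q\langle\phi,\hat\Gamma^{1/2}z_i\rangle$ and
$$\mathcal Kg-g=q\,\big\langle\phi,\ \hat\Gamma^{-1/2}(\Gamma(G)-\kappa I-\hat\Gamma)z_i\big\rangle.$$
The norm of this difference is at most $B\cdot(0.9\kappa)^{-1/2}\cdot1.1\kappa\cdot B^3\le2B^{-7}$.

Let $m_i=\mathbb E_{\sigma_JL_i}[\phi]$, so that $|m_i|\le B$ and $\mathcal KL_i=q\langle\phi,m_i\rangle$. For heavy $i$, the triangle inequality and Step 1 give
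$$
\begin{aligned}
\|q\langle\phi,m_i\rangle-L_i1_G\|&\le(B^2+1)\|(L_i-\langle z_i,u\rangle)1_G\|+2B^{-7}\\
&\le\begin{cases}3B^{-7}&\text{if }J\text{ is short},\\4B^{-4}&\text{if }J\text{ is long}.\end{cases}
\end{aligned}\tag{4}
$$
For every task, the left side of (4) is at most $B^2+1$.

*Step 3: averaging.* We have $\mathbb E_{\sigma_J\bar L}[\phi]=\sum_ip_im_i$. Average (4) over the prior and add the estimation error of $\hat m$:
$$\|f_J-\bar L1_G\|\le4B^{-4}+MB^{-7}(B^2+1)+B\cdot B^{-5}\le B^{-3}.$$
This proves (I2).

*Step 4: compression.* The two runs are independent given the task, so
$$\mathbb E[\phi(x)\phi(x')^\top]=\sum_ip_im_im_i^\top.$$
This matrix has rank at most $M$, whatever errors were made on shorter intervals. By Weyl's inequality, the $(M+1)$-st eigenvalue of its estimate is at most $B^{-23}$. Hence every unit vector $y$ orthogonal to the columns of $U$ satisfies $p_i\langle y,m_i\rangle^2\le2B^{-23}$.

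For heavy $i$, this gives $|m_i-UU^\top m_i|\le2B^{-8}$. Take $c_{i,J}=U^\top m_i$. By (4),
$$\|L_i1_G-\langle c_{i,J},v_J\rangle\|\le3B^{-7}+2B^{-7}\le B^{-6}.$$
The bounds on $|v_J|$ and $|c_{i,J}|$ follow from $|\phi|\le B$. This proves (I1) and completes the induction.

**Normalization.** We next show that, for every $J=[a,b]$,
$$\|(\bar L1_{G_J}-\hat q_J)_+\|\le2(b-a+1)B^{-3}.\tag{5}$$
Let $g_t=\bar L1_{G_{[a,t]}}$, with $g_{a-1}=1$. Fix $x^-$ and $k_t$, and let $s=\sum_og_t(x^-,k_t,o)$. Prefixes of trusted segments are trusted, so $s\le g_{t-1}(x^-)$.

Write $\hat q(o)$ for the last conditional probability of $\hat q_{[a,t]}$. Then
$$(g_t-\hat q_{[a,t]})_+\le|g_t-s\hat q(o)|+(g_{t-1}-\hat q_{[a,t-1]})_+\,\hat q(o).$$
The vector $s\hat q(\cdot)$ is $(f_{[a,t]})_+$ rescaled to have sum $s$. Consequently,
$$\sum_o|g_t-s\hat q(o)|\le2\sum_o|g_t-f_{[a,t]}|.$$
This also holds when the positive part vanishes, since the left side is at most $2s$. Sum against any rule and use (I2). Each round adds at most $2B^{-3}$, which proves (5).

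**The plan rarely leaves the trusted set.** Let $F_J$ contain the untrusted segments on $J$ whose proper subsegments are all trusted.

By (I1), $\sum_x\sigma_J(x)|u_J(x)|\le2TdB^2\le DB^2$. Markov's inequality and Lemma A.2 give
$$(\sigma_Jq_J)(F_J)\le D/B+150D^2/B\le2\delta_1.$$
For $x\in F_J$, the prefix $x^-$ is trusted, so
$$\bar L(x)\le\bar L(x^-)\le d\,q_J(x)+(\bar L1_{G_{[a,b-1]}}-\hat q_{[a,b-1]})_+(x^-).$$
Put $s_i=(\sigma_JL_i)(F_J)$. By (5),
$$\sum_ip_is_i\le2d\delta_1+2dTB^{-3}\le4d\delta_1.$$

Now run $\pi$ on a single task $\theta\sim p$ for all $T$ rounds. Every prefix $y$ satisfies $p_iL_i(y)\le\bar L(y)$, so $\Pr[\theta=i,\ x_J\in F_J]\le s_i$. This probability is also at most $p_i$. By Cauchy–Schwarz,
$$\Pr[x_J\in F_J]\le\sum_i\sqrt{p_is_i}\le\sqrt{4Md\delta_1}=\frac{\varepsilon}{2T^2}.$$

If the whole transcript is untrusted, a shortest untrusted subsegment lies in some $F_J$. There are at most $T^2$ intervals, so this has probability at most $\varepsilon/2$. Together with (5),
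$$\mathrm{TV}(\pi\bar L,\pi\hat q)=\sum_x\pi(x)\big(\bar L(x)-\hat q(x)\big)_+\le\frac\varepsilon2+2TB^{-3}\le\varepsilon.\qquad∎$$

#### B.2.2 Proof of Lemma 4.2

Call Algorithm 1 with an accuracy $\varepsilon$ chosen below, and take a union bound over the calls. Fix a stage $t$ and a test $k$. Let $y$ be the history and $w$ its posterior. Let $P_y$ and $\hat P_y$ be the true and predicted laws of the repeated outcomes of $k$.

**The score measures information.** We claim that
$$\tfrac13\mathcal I_w(k)-\mathrm{Ent}(w)/N\le\Phi(P_y)\le\mathcal I_w(k).\tag{6}$$

For free tests, the outcomes are i.i.d. given $\theta$. Thus $\Phi(P_y)$ equals $\mathcal I_w(k)$ minus $1/N$ times the mutual information between $\theta\sim w$ and the $N$ outcomes. That mutual information lies in $[0,\mathrm{Ent}(w)]$.

For constrained tests, $\Phi(P_y)=2\,\mathrm{Var}$, where $\mathrm{Var}$ is the variance of $\nu_i(1|k)$ under $i\sim w$. Pinsker's inequality and $\mathrm{KL}\le\chi^2$ give $2\,\mathrm{Var}\le\mathcal I_w(k)\le\frac{16}3\mathrm{Var}$. This proves (6) in both cases.

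**The score can be estimated.** Let $\rho_k=\xi^k(k)$, which is $1$ for free tests, and let $\tau=\mathrm{TV}(P_y,\hat P_y)$. All the appended tests equal $k$ with probability $\rho_k^2$, independently of $y$.

The joint laws are within $\varepsilon$ in total variation, and so are their marginals on $y$. The triangle inequality gives $\rho_k^2\,\mathbb E\tau\le2\varepsilon$, and hence $\rho_k\,\mathbb E\sqrt\tau\le\sqrt{2\varepsilon}$.

By coupling and Fano's inequality, two laws on a set $X$ at distance at most $\tau$ have entropies within $\tau\log|X|+2\sqrt\tau$. Means and covariances of $[0,1]$-valued variables differ by $O(\tau)$. So the scores of $P_y$ and $\hat P_y$ differ by $O(\sqrt\tau\log(2d))$.

The score of $\hat P_y$ can be computed directly, except for its normalized joint entropy. By the chain rule, that term is the expectation of an average of conditional entropies, each in $[0,\log d]$. Sampling from $\hat q$ estimates it to any inverse-polynomial expected error.

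We may therefore take $\varepsilon=1/\mathrm{poly}(K,d,1/\alpha)$ so that the score errors $\eta_k$ satisfy $\mathbb E\sum_k\rho_k|\eta_k|\le\alpha/2$. Every $\xi\in\Xi$ has $\xi(k)\le\rho_k$. Hence $\xi_t$ maximizes the true mean score up to an expected loss of $\alpha$.

**Conclusion.** The chosen test is independent of $\theta$ given $y$, so $\mathbb E\,\mathcal I_{w_t}(\xi_t)=\mathcal E_t-\mathcal E_{t+1}$. Apply the upper bound in (6) to $\xi_t$ and the lower bound to every competing $\xi$. This yields (2).

One further stage, with the mean reward as the only score, gives the recommendation. Each round of the plan evaluates $K$ stored predictors, and these do not call earlier rounds of the plan. The total running time is therefore polynomial. ∎
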